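\documentclass[letterpaper, 10 pt, conference]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sym}[1]{\left\langle #1\right\rangle_S}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\textit{The Limits of Frozen-Time Lyapunov Analysis for Piecewise Linear and Polynomial LTV Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textit{\mdseries
Linear Time-Varying (LTV) models are often built by interpolating matrices over a time grid, and then checked one frozen instant at a time. In this paper, the worst-case error of such a check is determined. The system has $n$ states, and its matrix is a polynomial of degree at most $d\geq1$ on each grid interval. Each frozen matrix has a Lyapunov matrix of condition number at most $\kappa^2$, while its size and rate of change are unrestricted. For $n\geq100$ and $\kappa\geq2$, it is proved that the largest factor by which one interval can exceed the frozen-time decay is $\exp(\Theta(n^2d\kappa))$. In the same range, the grid spacing that guarantees stability at frozen decay rate $\lambda$ is $\Theta(n^2d\kappa/\lambda)$. The lower bound comes from showing that a single linear ramp can emulate a planar system whose degree is of order $n^2$. The upper bound comes from a length estimate for polynomially moving subspaces of a normed space. The construction also gives a stable ramp on which linear matrix inequalities (LMIs) for a piecewise linear Lyapunov matrix are infeasible unless the ramp is cut into $\Omega(n^2\kappa)$ pieces.
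\\}
\end{abstract}

\section{Introduction}
Linearization along a trajectory produces a linear time-varying (LTV) model, and the cheapest way to examine it is to freeze time. Stable frozen matrices do not imply a stable system \cite{markus,rosenbrock,josic}, so a further assumption is needed. The classical one is a small rate of change \cite{desoer,coppel,ilchmann,hill}. More recent criteria require only a small total variation per unit time \cite{gao,liu}. All of these restrict how far the matrix moves. Piecewise constant systems need no such restriction. If each mode has overshoot $\kappa$ and decay rate $\lambda$, then each interval costs a factor $\kappa$, and any dwell time above $(\log\kappa)/\lambda$ gives stability in every dimension \cite{morse}.

Ahmed, Khan and Riaz \cite{ahmed} considered the next class, in which the matrix is interpolated linearly between grid points. They gave sufficient LMI conditions for stability, using a Lyapunov matrix interpolated on the same grid. They also observed, on a launch vehicle model, that frozen-time margins are misleading for this class. Two questions follow. How wrong can frozen-time analysis be on one linear ramp? And how many grid points can their LMIs require when all the frozen systems are well behaved?

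This work answers the first question up to absolute constants in the exponent, and gives a lower bound for the second. Let $G(n,d,\kappa)$ be the worst amplification over one interval, for $n$ states, degree $d\geq1$, and frozen Lyapunov matrices of condition number at most $\kappa^2$. For $n\geq100$ and $\kappa\geq1+1/(n^2d)$, it is shown that
\begin{equation}
\frac{(\kappa-1)n^2d}{3456}\leq\log G\leq30(\kappa+1)n^2d+\log\kappa .
\label{eq:main}
\end{equation}
The two sides have the same order for $\kappa\geq2$. Thus passing from constant to linear pieces raises the cost of an interval from $\kappa$ to $\exp(\Theta(n^2\kappa))$. Even a frozen overshoot of one percent allows growth that is exponential in $n^2$. To the author's knowledge, the order of $\log G$ has not been determined before. The rate and variation criteria above give no finite bound on it.

Several known ideas are used. The lower bound starts from the rotating planar systems of \cite{markus,josic} and uses adiabatic decoupling \cite{kato}. Its new step is to encode a polynomial of degree of order $n^2d$ in one eigenvector of a matrix of degree $d$. The upper bound uses Parks' observation that the Hermite matrix is a Lyapunov matrix \cite{parks}, and Sarason's interpolation theorem \cite{sarason}. Its new step is an analogue, for subspaces of an arbitrary normed space, of Spijker's arc length lemma \cite{spijker}. This is proved with the trace bound on rank that is familiar from combinatorics \cite{alon}.

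Section II defines the class and recalls two classical results. Section III proves \eqref{eq:main} and derives the critical grid spacing. Section IV applies the construction to the LMIs of \cite{ahmed}, and Section V concludes.

\section{Piecewise Polynomial LTV Systems}
Consider the real system
\begin{equation}
\dot x=\mathcal A(t)x,\qquad x\in\R^n, \label{eq:sys}
\end{equation}
on a finite or infinite grid with $t_j-t_{j-1}\geq h>0$. On each grid interval $\mathcal A$ is a polynomial of degree at most $d$, where $d\geq1$ throughout, and beyond the ends of the grid it is constant. The class of \cite{ahmed} is the continuous case with $d=1$ and a finite grid. The transition matrix of $\dot x=A(t)x$ is written $\Phi_A(t,s)$. Matrix norms are spectral norms, and $\sym X\triangleq X+X^*$.

A matrix function $A$ satisfies the \emph{frozen-time condition} $\mathrm F(\kappa,\lambda)$ if for each $t$ there is a matrix $P=P^*$ with
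\begin{equation}
I\preceq P\preceq\kappa^2I,\qquad\sym{PA(t)}+2\lambda P\preceq0. \label{eq:frozen}
\end{equation}
No regularity of $P$ in $t$ is assumed. The condition implies $\|e^{sA(t)}\|\leq\kappa e^{-\lambda s}$ for $s\geq0$. Define
\[
G(n,d,\kappa)\triangleq\sup\|\Phi_A(1,0)\|,
\]
where $A$ ranges over the real $n\times n$ polynomials of degree at most $d$ that satisfy $\mathrm F(\kappa,0)$ on $[0,1]$. By shifting the matrix and rescaling time, $G$ is the least constant for which $\mathrm F(\kappa,\lambda)$ implies
\begin{equation}
\|\Phi_{\mathcal A}(t,s)\|\leq G\,e^{-\lambda(t-s)} \label{eq:oneinterval}
\end{equation}
whenever $s\leq t$ lie in one grid interval.

Complex matrices are convenient in the constructions. The map $X+\ii Y\mapsto\left[\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right]$ makes them real. It doubles the dimension and preserves products, norms, spectral radii and \eqref{eq:frozen}.

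Let $H^\infty$ denote the bounded analytic functions on the open left half-plane, with the supremum norm $\|f\|_\infty$. Two classical results will be needed.

\begin{lemma}[von Neumann \cite{neumann}, Sarason \cite{sarason}]\label{lem:sarason}
Let $M$ be a complex Hurwitz matrix with $\sym M\preceq0$.
\begin{enumerate}
\item[(a)] $\|f(M)\|\leq\|f\|_\infty$ for all $f\in H^\infty$.
\item[(b)] If $\sym M$ has rank one, then for each polynomial $g$ there is $f\in H^\infty$ with $f(M)=g(M)$ and $\|f\|_\infty=\|g(M)\|$.
\end{enumerate}
\end{lemma}

These are the usual statements for the contraction $(I+M)(I-M)^{-1}$. In case (b) it has defect one and spectral radius below one, so it is unitarily equivalent to a compressed shift \cite{nagy}.

\begin{lemma}[Spectral factorization \cite{rosenblum,glr}]\label{lem:factor}
If a matrix polynomial $Q(u)$ is Hermitian and positive definite for all real $u$, then $Q(u)=F(u)^*F(u)$ on $\R$ for some square complex matrix polynomial $F$.
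\end{lemma}

\section{Main Results}
The two halves of \eqref{eq:main} are proved in turn, and are then applied to stability over many intervals.

\subsection{Lower Bound}
Fix $m\geq2$ and put $N=d\,m(m-1)/2$. The first lemma provides an eigenvector along which a matrix polynomial of degree $d$ can imitate any scalar polynomial of degree $N$.

\begin{lemma}\label{lem:jets}
There are a real symmetric $m\times m$ polynomial $H(u)$ of degree at most $d$, and an orthogonal matrix $U(u)$, analytic near $0$ with $U(0)=I$, with the following properties.
\begin{enumerate}
\item[(a)] $U^\top HU=\diag(\mu_1,\dots,\mu_m)$, with distinct $\mu_j(u)$.
\item[(b)] Let $v$ be the first column of $U$. For every real matrix $E^0$ and real polynomial $\psi$ with $\psi(0)=E^0_{11}$, there is a real matrix polynomial $E$ of degree at most $d$ with
\[
E(0)=E^0,\qquad v^\top Ev=\psi(u)+O(u^{N+1}).
\]
\end{enumerate}
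\end{lemma}

\begin{proof}
For each nonempty proper subset $\mathcal J$ of $\{1,\dots,m\}$, the sum
\[
\sigma_{\mathcal J}=\sum_{j\in\mathcal J,\;l\notin\mathcal J}(\alpha_j-\alpha_l)^{-1}
\]
is a nonzero rational function of $\alpha_1,\dots,\alpha_m$. Choose distinct positive $\alpha_j$ at which none of these sums vanishes. Put $g_j(u)=\alpha_ju^d-\alpha_j^2$ and
\[
H_0(u)=\diag(g_1,\dots,g_m)+\mathbf 1\mathbf 1^\top,
\]
where $\mathbf 1$ is the vector of ones. Its characteristic polynomial is
\[
\chi(u,z)=\prod_j(z-g_j)\cdot\Big(1-\sum_j\frac1{z-g_j}\Big).
\]
For large real $u$, Gershgorin's theorem gives simple eigenvalues $\mu_j=g_j+O(1)$, analytic in $u$. None of them equals any $g_l$, because $\chi(u,g_l)\neq0$. Hence $\sum_l(\mu_j-g_l)^{-1}=1$, which gives
\[
\mu_j=g_j+1+u^{-d}\sum_{l\neq j}(\alpha_j-\alpha_l)^{-1}+O(u^{-2d}).
\]

It follows that $\chi$ is irreducible over $\Cx(u)$. Otherwise, by Gauss' lemma, it has a proper factor in $\Cx[u,z]$ that is monic in $z$. For large $u$ the roots of this factor are the $\mu_j$ with $j$ in some fixed $\mathcal J$, and their sum is a polynomial. But
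\[
\sum_{j\in\mathcal J}(\mu_j-g_j-1)=\sigma_{\mathcal J}u^{-d}+O(u^{-2d})
\]
is not a polynomial.

Let $w(u)$ be an analytic unit eigenvector for $\mu_1$. Its entries are proportional to $(\mu_1-g_j)^{-1}$. We claim that the $N$ functions
\begin{equation}
u^lw_i(u)w_j(u),\qquad0\leq l<d,\quad i<j, \label{eq:functions}
\end{equation}
are linearly independent. Suppose that $\sum_{i<j}e_{ij}w_iw_j=0$ for polynomials $e_{ij}$ of degree below $d$. Then
\[
\sum_{i<j}e_{ij}(u)\prod_{l\neq i,j}\big(z-g_l(u)\big)
\]
vanishes at $z=\mu_1(u)$ and has degree below $m$ in $z$. By irreducibility it is the zero polynomial. Evaluate it at $z=\alpha_i\alpha_j$ and any complex $u$ with $u^d=\alpha_i+\alpha_j$. There $z-g_l=(\alpha_l-\alpha_i)(\alpha_l-\alpha_j)$, so only the product belonging to $(i,j)$ is nonzero. Thus $e_{ij}$ has $d$ distinct roots and is zero, as claimed.

The functions \eqref{eq:functions} are analytic and independent, so their Wronskian is nonzero at some large $u_0$. Consequently the first $N$ Taylor coefficients of $w^\top E^1w$ at $u_0$ can be assigned freely, by choosing a real matrix polynomial $E^1$ of degree below $d$.

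Move $u_0$ to the origin and pass to the orthonormal eigenbasis of $H_0(u_0)$. This defines $H$ and $U$, and turns $w$ into $v$. To obtain (b), take $E=E^0+uE^1$, where $v^\top E^1v=(\psi-v^\top E^0v)/u+O(u^N)$.
\end{proof}

For a $2m\times2m$ matrix $X$ and a $2\times2$ matrix $Y$, write $X\approx_\eta Y$ if
\[
\|X-\diag(e^{\ii\varphi}Y,\Xi)\|\leq\eta
\]
for some real $\varphi$ and some matrix $\Xi$ with $\|\Xi\|\leq1$. The following theorem trades degree for dimension, while almost preserving the frozen-time condition.

\begin{theorem}\label{thm:emulate}
Let $B(t)$ be a real $2\times2$ polynomial of degree at most $N=d\,m(m-1)/2$ that satisfies $\mathrm F(k,0)$ on $[0,1]$. Let $\kappa>k$ and $\eta>0$. Then there is a complex $2m\times2m$ polynomial $A(t)$ of degree at most $d$ that satisfies $\mathrm F(\kappa,0)$ on $[0,1]$ and, for all $0\leq s\leq t\leq1$,
\begin{equation}
\Phi_A(t,s)\approx_\eta\Phi_B(t,s),\qquad e^{A(t)/2}\approx_\eta e^{B(t)/2}. \label{eq:approx}
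\end{equation}
\end{theorem}

\begin{proof}
Write $B(t)=\sum_{l=0}^NB_lt^l$ and put $E_0=I$. Lemma~\ref{lem:jets} gives $E_1,\dots,E_N$ and $E_*$, of degree at most $d$, with
\begin{align*}
E_l(0)&=0,&v^\top E_lv&=u^l+O(u^{N+1}),\\
E_*(0)&=\diag(0,I_{m-1}),&v^\top E_*v&=O(u^{N+1}).
\end{align*}
For small $\epsilon>0$ and large $\Omega>0$, define the polynomials
\begin{align*}
K(t)&=\sum_{l=0}^N\epsilon^{-l}E_l(\epsilon t)\otimes B_l-\epsilon^{-N}E_*(\epsilon t)\otimes I_2,\\
\hat A(t)&=\ii\Omega H(\epsilon t)\otimes I_2+K(t).
\end{align*}
Both have degree at most $d$. With $\mathcal U(t)=U(\epsilon t)\otimes I_2$, we have $\mathcal U^\top\hat A\,\mathcal U=\ii\Omega\Lambda+L$, where $\Lambda=\diag(\mu_j(\epsilon t))\otimes I_2$ and $L=\mathcal U^\top K\mathcal U$. Uniformly on $[0,1]$, the $2\times2$ diagonal blocks of $L$ satisfy
\begin{equation}
\begin{split}
L_{11}&=B(t)+O(\epsilon),\\
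L_{jj}&=-\epsilon^{-N}\big(I_2+O(\epsilon)\big),\qquad j\geq2.
\end{split}\label{eq:blocks}
\end{equation}
In particular $\sym{L_{jj}}\preceq0$ for $j\geq2$ and small $\epsilon$.

The other blocks are removed by a change of basis. Let $L_\circ$ be the block diagonal part of $L$. Let $X$ have blocks $X_{jj}=0$ and $X_{jl}=\ii L_{jl}/(\mu_j-\mu_l)$ for $j\neq l$. Then $\ii(\Lambda X-X\Lambda)=L_\circ-L$, so $T=\mathcal U(I+X/\Omega)$ satisfies
\[
T^{-1}\hat AT=\ii\Omega\Lambda+L_\circ+(\Omega I+X)^{-1}(LX-XL_\circ).
\]
The matrices $L$ and $X$ do not depend on $\Omega$, and $\mathcal U-I$ and $\dot{\mathcal U}$ are $O(\epsilon)$. Put
\[
\Delta(t)=\ii\Omega\Lambda+\diag(B,L_{22},\dots,L_{mm}).
\]
Given $\delta\in(0,\tfrac12)$, we can therefore choose first $\epsilon$ and then $\Omega$ so that, on $[0,1]$,
\[
\|T-I\|\leq\delta,\quad\|\dot T\|\leq\delta,\quad\|T^{-1}\hat AT-\Delta\|\leq\delta.
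\]
Set $A=\hat A-k^2\delta I$.

To check the frozen-time condition, fix $t$. Let $P_B$ certify $\mathrm F(k,0)$ for $B(t)$, and put $P=\diag(P_B,I)$. It commutes with $\Lambda$, so $\sym{P\Delta}\preceq0$ and
\[
\sym{PT^{-1}AT}\preceq2k^2\delta(I-P)\preceq0.
\]
Thus $(T^{-1})^*PT^{-1}$ is a Lyapunov matrix for $A(t)$. Its condition number is at most $k^2(1+\delta)^2/(1-\delta)^2$, which is below $\kappa^2$ for small $\delta$.

Finally, $x=Ty$ turns $\dot x=Ax$ into $\dot y=(\Delta+O(\delta))y$. For $s\leq t$, the matrix $\Phi_\Delta(t,s)$ has exactly the form $\diag(e^{\ii\varphi}\Phi_B(t,s),\Xi)$ with $\|\Xi\|\leq1$. It is therefore bounded independently of $\epsilon$ and $\Omega$. Variation of constants and Gronwall's inequality give $\Phi_A-\Phi_\Delta=O(\delta)$, with a constant that depends only on $B$ and $k$. The same argument with $t$ frozen gives $e^{A(t)/2}-e^{\Delta(t)/2}=O(\delta)$. Taking $\delta$ small proves \eqref{eq:approx}.
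\end{proof}

The system to be emulated is a polynomial version of a rotating oscillator. Let $R(\theta)$ be the counterclockwise rotation of the plane by $\theta$.

\begin{lemma}\label{lem:planar}
Let $k>1$, and let $r$ be an integer with $2^r\geq48/(1-k^{-2})$. Put
\[
\omega=\frac r6,\quad\nu=\frac{k-k^{-1}}2,\quad\gamma=\omega\nu,\quad\Sigma=\diag(1,k).
\]
There is a real $2\times2$ polynomial $B$ of degree at most $2r$ such that both $B$ and $-B$ satisfy $\mathrm F(k,0)$ on $[0,1]$, and
\begin{equation}
\Phi_B(t,s)=R(\theta(t))\,\Sigma\,Y(t,s)\,\Sigma^{-1}R(-\theta(s)). \label{eq:planar}
\end{equation}
Here $|\dot\theta-\omega|\leq\omega/16$, and $Y$ is the transition matrix of $\left[\begin{smallmatrix}0&\beta_1(t)\\\beta_2(t)&0\end{smallmatrix}\right]$ for functions $\beta_1,\beta_2$ with values in $[\gamma/2,3\gamma/2]$. For $s\leq t$, the spectral radius of $Y(t,s)$ is at least $e^{\gamma(t-s)/2}$.
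\end{lemma}

\begin{proof}
Let $z(t)=\sum_{j=0}^r(\ii\omega t)^j/j!$. Since $\omega^r/r!\leq(e/6)^r\leq2^{-r}$, on $[0,1]$ we have
\[
|z-e^{\ii\omega t}|\leq2^{-r},\qquad|\dot z-\ii\omega z|\leq\omega2^{-r}.
\]
Let $\theta$ be a continuous argument of $z$. Then $|z|^2$ and $\dot\theta/\omega$ both differ from $1$ by at most $\xi=3\cdot2^{-r}\leq(1-k^{-2})/16$. The matrix $Z=|z|R(\theta)$ is a real polynomial of degree at most $r$. Define
\[
B=\omega a\,Z\begin{bmatrix}0&-1\\k^2&0\end{bmatrix}Z^\top,\qquad a=\frac{1+k^{-2}}2.
\]
The matrix $P=R(\theta)\diag(k^2,1)R(\theta)^\top$ gives $\sym{PB}=0$. The substitution $x=R(\theta)\Sigma y$ gives \eqref{eq:planar}, with
\[
\beta_1=k(\dot\theta-\omega a|z|^2),\qquad\beta_2=k\omega a|z|^2-\dot\theta/k.
\]
Both equal $\gamma$ when $|z|=1$ and $\dot\theta=\omega$. So both differ from $\gamma$ by at most $2k\omega\xi\leq\gamma/4$. By the Peano--Baker series, $Y(t,s)$ dominates the exponential of $\frac{\gamma(t-s)}2\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ entrywise. The last claim follows because the spectral radius is monotone on nonnegative matrices.
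\end{proof}

\begin{theorem}\label{thm:lower}
If $n\geq100$ and $\kappa\geq1+1/(n^2d)$, then
\[
\log G(n,d,\kappa)\geq(\kappa-1)n^2d/3456.
\]
\end{theorem}

\begin{proof}
Take $m=\lfloor n/4\rfloor$, $r=\lfloor N/2\rfloor$ and $k=(1+\kappa)/2$. For $n\geq100$,
\[
r\geq\frac{d(n-3)(n-7)}{64}-\frac12\geq\frac{n^2d}{72}.
\]
Also $(1-k^{-2})^{-1}\leq k/(k-1)\leq1+2n^2d$. As $n^2d\geq10^4$, the hypothesis of Lemma~\ref{lem:planar} holds, and
\begin{equation}
\frac\gamma2\geq\frac{r(k-1)}{24}\geq\frac{(\kappa-1)n^2d}{3456}. \label{eq:gamma}
\end{equation}
By \eqref{eq:planar}, $\|\Phi_B(1,0)\|=\|\Sigma Y(1,0)\Sigma^{-1}\|\geq e^{\gamma/2}$. Apply Theorem~\ref{thm:emulate} to $B$, make the result real, and pad it with a zero block from size $4m$ to size $n$. The resulting $A$ satisfies $\mathrm F(\kappa,0)$ and $\|\Phi_A(1,0)\|\geq e^{\gamma/2}-\eta$. Let $\eta\to0$.
\end{proof}

\begin{remark}
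The matrices in this construction are very stiff, and no useful bound on $\|A\|$ is claimed. The theorem limits those criteria that use only frozen-time data, the degree and the grid.
\end{remark}

\subsection{Upper Bound}
To show that the construction cannot be improved in order, a frozen Lyapunov norm is built from a moving subspace. The next lemma bounds the total motion of such a subspace. Its constant depends neither on the norm nor on the ambient dimension.

\begin{lemma}\label{lem:length}
Let $e_1(u),\dots,e_n(u)$ be polynomials with values in a finite-dimensional complex normed space, whose degrees sum to at most $D$. Suppose they are linearly independent at each $u\in[-1,1]$, and let $\mathcal E(u)$ be their span. Define
\[
\rho(u)=\max_{\|\sum_jc_je_j(u)\|=1}\dist\Big(\sum_jc_j\dot e_j(u),\,\mathcal E(u)\Big).
\]
Then $\rho$ is continuous and $\int_{-1}^1\rho\,du\leq10D$.
\end{lemma}

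\begin{proof}
Continuity follows from independence and compactness. We may assume that $\rho$ is not identically zero and that $D$ is a positive integer. For each $u$ choose a maximizer $c(u)$. By the Hahn--Banach theorem, there is a functional $\ell_u$ of norm at most one that vanishes on $\mathcal E(u)$ and takes the value $\rho(u)$ at $\sum_jc_j(u)\dot e_j(u)$. Put
\[
a(u,v)=\sum_jc_j(v)\,\ell_u\Big(\frac{e_j(v)-e_j(u)}{v-u}\Big),
\]
where the quotient is read as a polynomial in $u$ and $v$. Then
\begin{equation}
a(u,u)=\rho(u),\qquad|a(u,v)|\leq|u-v|^{-1}. \label{eq:kernel}
\end{equation}
Each $a(u,\cdot)$ is a combination of the functions $c_j(v)v^l$ with $l<\deg e_j$. Hence every matrix $[a(u_i,u_j)]$ has rank at most $D$.

Cut $[-1,1]$ into $8D$ consecutive intervals, on each of which $\rho$ has the same integral $\mu>0$. Group them into $4D$ consecutive pairs. By symmetry, assume that in at least $2D$ pairs the left member is no longer than the right one. Let $I_1,\dots,I_{2D}$ be such left members, in increasing order. If $I_i=[p,q]$, then all later $I_j$ lie in $[2q-p,\infty)$. Therefore
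\begin{equation}
\sum_{j>i}\int_{I_i}\!\int_{I_j}\frac{dv\,du}{(v-u)^2}\leq\int_p^q\frac{du}{2q-p-u}=\log2. \label{eq:guard}
\end{equation}

Draw $u_i\in I_i$ independently, with density $\rho/\mu$. By \eqref{eq:guard}, the sum
\[
\sum_{i\neq j}\frac1{\rho(u_i)\rho(u_j)(u_i-u_j)^2}
\]
has expectation at most $4D\mu^{-2}\log2$. Fix points at which it does not exceed this value, and let $b_{ij}=a(u_i,u_j)/\sqrt{\rho(u_i)\rho(u_j)}$. The matrix $b$ has unit diagonal and rank at most $D$. The inequality $|\tr b|^2\leq\operatorname{rank}(b)\sum_{i,j}|b_{ij}|^2$ and \eqref{eq:kernel} give
\[
4D^2\leq D\big(2D+4D\mu^{-2}\log2\big).
\]
So $\mu^2\leq2\log2$, and $\int\rho=8D\mu<10D$.
\end{proof}

Next, each frozen matrix is paired with a dissipative model that has the same spectrum. The model need not be polynomial in the parameter, but the algebra it generates has a polynomial basis of low degree.

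\begin{lemma}\label{lem:model}
Let $\tilde A(u)$ be a real $n\times n$ polynomial of degree at most $2d$ that is Hurwitz for all real $u$. Let $p=p_u$ be its characteristic polynomial. Then there is a matrix $M(u)$, similar to the companion matrix of $p$, such that
\begin{enumerate}
\item[(a)] $\sym M$ is negative semidefinite of rank one;
\item[(b)] for each $j\geq0$, $M^jp(-M)$ is a polynomial in $u$ of degree at most $2d(n+j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v(z)=(1,z,\dots,z^{n-1})^\top$. Let $C$ be the companion matrix with $Cv(z)=zv(z)$ at the roots of $p$. Define the Hermite matrix $Q$ and a matrix $S$ by
\begin{align*}
v(w)^\top Qv(z)&=\frac{p(z)p(w)-p(-z)p(-w)}{z+w},\\
v(w)^\top Sv(z)&=\frac{p(z)-p(-w)}{z+w}.
\end{align*}
The matrices $C$, $Q$ and $S$ are real polynomials in $u$, and $Q$ is symmetric. The matrix $S$ is anti-triangular with entries $\pm1$ on its antidiagonal, so $S^{-1}$ is also a polynomial. Let $q$ be the first row of $p(-C)$. We have the identities of Barnett \cite{barnett} and Parks \cite{parks},
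\begin{equation}
Q=S\,p(-C),\qquad\sym{QC}=-q^\top q. \label{eq:parks}
\end{equation}
For simple roots, the first follows from the definitions by taking $z$ to be a root, and the second by taking both $z$ and $w$ to be roots. The general case follows by continuity.

As $p$ is Hurwitz, $p(-C)$ is invertible. It commutes with $C$, and $C$ is observable from the first coordinate, so $(q,C)$ is observable. Hence $Q\succ0$ for all real $u$. Write $Q=F^*F$ by Lemma~\ref{lem:factor}, and put $M=FCF^{-1}$. By \eqref{eq:parks}, $\sym M=-(qF^{-1})^*(qF^{-1})$, which is (a). Moreover,
\[
M^jp(-M)=FC^jS^{-1}QF^{-1}=FC^jS^{-1}F^*
\]
is a polynomial in the real variable $u$.

Its degree is read from its growth. The roots of $p$ are $O(|u|^{2d})$ as $|u|\to\infty$. In a unitary triangular form of $M$, each entry above the diagonal is also an entry of $\sym M$, whose norm is $2|\tr M|$. Thus $\|M\|=O(|u|^{2d})$ and $\|M^jp(-M)\|=O(|u|^{2d(n+j)})$. This proves (b).
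\end{proof}

\begin{theorem}\label{thm:upper}
Let $A(t)$ be a real $n\times n$ polynomial of degree at most $d$. Suppose that, for each $t\in[0,1]$, it is Hurwitz and
\begin{equation}
\|f(A(t))\|\leq\kappa\|f\|_\infty\qquad\forall\;f\in H^\infty. \label{eq:calculus}
\end{equation}
Then $\|\Phi_A(1,0)\|\leq\kappa\exp\big(30(\kappa+1)n^2d\big)$. The same bound holds for $G(n,d,\kappa)$, for all $n\geq1$ and $\kappa\geq1$.
\end{theorem}

\begin{proof}
If $A$ satisfies $\mathrm F(\kappa,0)$ and $\eta>0$, then $A-\eta I$ satisfies \eqref{eq:calculus}, by Lemma~\ref{lem:sarason}(a) applied to $P^{1/2}(A-\eta I)P^{-1/2}$. So the second claim follows from the first by letting $\eta\to0$.

The function $t(u)=\frac12+u/(1+u^2)$ maps $\R$ into $[0,1]$, and maps $[-1,1]$ increasingly onto $[0,1]$. Put $\tilde A(u)=(1+u^2)^dA(t(u))$, a polynomial of degree at most $2d$. Positive scaling preserves the hypotheses, so they hold for $\tilde A$ on all of $\R$. Take $M$ from Lemma~\ref{lem:model}.

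For a polynomial $g$, let $f$ be given by Lemma~\ref{lem:sarason}(b). The minimal polynomial of $M$ is $p$, so $f-g$ vanishes at the roots of $p$ with multiplicity. Hence $f(\tilde A)=g(\tilde A)$, and
\begin{equation}
\|g(\tilde A)\|\leq\kappa\|g(M)\|. \label{eq:dominate}
\end{equation}

Give pairs of complex $n\times n$ matrices the norm $\|(X,Y)\|=\max(\|X\|,\|Y\|/\kappa)$, and consider the subspace
\[
\mathcal E(u)=\big\{\big(g(M(u)),\,g(\tilde A(u))\big):g\in\Cx[z]\big\}.
\]
By \eqref{eq:dominate}, the norm on $\mathcal E(u)$ equals $\|X\|$. Since $p(-z)$ is coprime to $p(z)$, a basis of $\mathcal E(u)$ is
\[
e_j=\big(M^{j-1}p(-M),\,\tilde A^{j-1}p(-\tilde A)\big),\quad1\leq j\leq n.
\]
By Lemma~\ref{lem:model}(b), these are polynomials whose degrees sum to at most $\sum_{j=1}^n2d(n+j-1)\leq3n^2d$. Lemma~\ref{lem:length} gives
\begin{equation}
\int_{-1}^1\rho\,du\leq30n^2d. \label{eq:total}
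\end{equation}

Now consider the Lyapunov function
\[
\mathcal V_u(x)=\max\big\{\|Yx\|:(X,Y)\in\mathcal E(u),\ \|X\|\leq1\big\}.
\]
The pair $(I,I)$ and \eqref{eq:dominate} show that $\|x\|\leq\mathcal V_u(x)\leq\kappa\|x\|$. For $s\geq0$, the map $(X,Y)\mapsto(Xe^{sM},Ye^{s\tilde A})$ sends the unit ball of $\mathcal E(u)$ into itself, because $\|e^{sM}\|\leq1$. Therefore
\begin{equation}
\mathcal V_u\big(e^{sA(t(u))}x\big)\leq\mathcal V_u(x),\qquad s\geq0. \label{eq:monotone}
\end{equation}

To compare nearby parameters, let $e=\sum_jc_je_j(u)$ attain $\mathcal V_u(x)$. Write $\sum_jc_j\dot e_j(u)=\sum_jc_j'e_j(u)+e'$ with $\|e'\|\leq\rho(u)$. For $\tau>0$ with $u-\tau\geq-1$,
\[
\sum_j(c_j+\tau c_j')\,e_j(u-\tau)=e-\tau e'+O(\tau^2).
\]
The remainder is uniform in $u$ and $x$, since $c$ and $c'$ are bounded by compactness. So some $(X,Y)\in\mathcal E(u-\tau)$ lies within $\delta=\tau\rho(u)+O(\tau^2)$ of $e$. It has $\|X\|\leq1+\delta$, and hence
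\begin{equation}
\begin{split}
\mathcal V_u(x)&\leq\|Yx\|+\kappa\delta\|x\|\\
&\leq\big(1+(\kappa+1)\delta\big)\mathcal V_{u-\tau}(x).
\end{split}\label{eq:step}
\end{equation}

Take a uniform partition $(u_j)$ of $[-1,1]$ with step $\tau$, and put $s_j=t(u_j)$. As $\tau\to0$, the ordered product of the matrices $e^{(s_{j+1}-s_j)A(s_j)}$ tends to $\Phi_A(1,0)$. Applying \eqref{eq:monotone} and \eqref{eq:step} alternately and passing to the limit gives
\[
\mathcal V_1\big(\Phi_A(1,0)x\big)\leq\exp\Big((\kappa+1)\int_{-1}^1\rho\,du\Big)\mathcal V_{-1}(x).
\]
The claim follows from \eqref{eq:total} and the two bounds on $\mathcal V_u$.
\end{proof}

\begin{remark}
Suppose that only the overshoot is known, so that $\|e^{sA(t)}\|\leq K$ for $s\geq0$. After an arbitrarily small shift, $A=A(t)$ is Hurwitz. Let $T=(I+A)(I-A)^{-1}$ and $\zeta=(1+z)/(1-z)$, with $\operatorname{Re}z>0$ and $z\neq1$. Then
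\[
(\zeta I-T)^{-1}=\tfrac{1-z}2\big(I+(1-z)(zI-A)^{-1}\big).
\]
Since $\|(zI-A)^{-1}\|\leq K/\operatorname{Re}z$, this gives $(|\zeta|-1)\|(\zeta I-T)^{-1}\|\leq1+K$. Under this resolvent bound, Vitse's theorem \cite{vitse} bounds $\|f(T)\|$ by $\frac{16}\pi(1+K)n$ times the supremum of $|f|$ on the unit disc. Theorem~\ref{thm:upper} then gives amplification $\exp(O(n^3dK))$. For $n\geq100$ and $K\geq2$, Theorem~\ref{thm:lower} gives $\exp(\Omega(n^2dK))$. This gap of a factor $n$ is not closed here. For a single matrix, the ratio of the best $\kappa$ to $K$ can be of order $n$ \cite{li}.
\end{remark}

\subsection{Stability Analysis}
The two bounds locate the grid spacing at which the frozen-time condition becomes sufficient for stability.

\begin{theorem}\label{thm:spacing}
Let $\lambda,h>0$.
\begin{enumerate}
\item[(a)] If $\lambda h>30(\kappa+1)n^2d+\log\kappa$, then every system \eqref{eq:sys} that satisfies $\mathrm F(\kappa,\lambda)$ is globally uniformly exponentially stable.
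\item[(b)] Let $n\geq100$ and $\kappa\geq1+1/(n^2d)$. If $\lambda h\leq(\kappa-1)n^2d/16000$, then some continuous periodic system \eqref{eq:sys} on the grid $h\mathbb Z$ satisfies $\mathrm F(\kappa,\lambda)$ and has an exponentially growing solution.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The grid cuts $[s,t]$ into at most $2+(t-s)/h$ pieces. By \eqref{eq:oneinterval},
\[
\|\Phi_{\mathcal A}(t,s)\|\leq G^2e^{-(\lambda-h^{-1}\log G)(t-s)},
\]
and $\lambda h>\log G$ by Theorem~\ref{thm:upper}.

(b) Take $B$ and the real matrix $A$ from the proof of Theorem~\ref{thm:lower}. Define a continuous $6$-periodic function by
\[
A_\circ(t)=\begin{cases}
tA(0),&0\leq t\leq1,\\
A(t-1),&1\leq t\leq2,\\
(3-t)A(1),&2\leq t\leq3,\\
A_\circ(6-t)^\top,&3\leq t\leq6.
\end{cases}
\]
It satisfies $\mathrm F(\kappa,0)$, because $\kappa^2P^{-1}$ certifies the transpose of any matrix certified by $P$. Its transition matrix over $[0,3]$ is
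\[
W=e^{A(1)/2}\,\Phi_A(1,0)\,e^{A(0)/2},
\]
and over $[3,6]$ it is $W^\top$.

Since $-B$ satisfies $\mathrm F(k,0)$, we have $\|e^{-B(t)/2}\|\leq k$. By \eqref{eq:approx}, $\|W\|\geq k^{-2}e^{\gamma/2}-O(\eta)$. Now use \eqref{eq:gamma}, $k^2\leq e^{\kappa-1}$ and $n^2d\geq10^4$. For small $\eta$ they give
\[
\log\|W\|>(\kappa-1)n^2d/5300>3\lambda h.
\]
The system $\mathcal A(t)=h^{-1}A_\circ(t/h)-\lambda I$ satisfies $\mathrm F(\kappa,\lambda)$. Its monodromy matrix $e^{-6\lambda h}W^\top W$ has an eigenvalue greater than one.
\end{proof}

\begin{remark}
For $d=1$, stopping this system after finitely many periods gives a member of the class of \cite{ahmed}. It is stable because its terminal matrices are Hurwitz, but its peak response grows exponentially with the number of periods retained.
\end{remark}

\section{An Illustrative Example}
The construction is now applied to the simplest system of \cite{ahmed}, the single ramp
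\begin{equation}
\mathcal A(t)=(1-t)A_0+tA_1,\qquad0\leq t\leq1, \label{eq:ramp}
\end{equation}
held constant outside $[0,1]$. A solution of the LMIs in \cite[Theorem 1]{ahmed} gives a continuous, piecewise linear matrix $\mathcal P(t)$ with
\begin{equation}
\mathcal P\succ0,\qquad\dot{\mathcal P}+\sym{\mathcal P\mathcal A}\preceq0. \label{eq:dlmi}
\end{equation}
Extra grid points leave the system unchanged and enlarge the set of candidates $\mathcal P$. The following lower bound holds wherever these points are placed, and whatever multipliers are used to impose \eqref{eq:dlmi}.

\begin{theorem}\label{thm:lmi}
There is an absolute constant $c>0$ with the following property. For $n\geq100$ and $\kappa\geq2$, some $n$-state ramp \eqref{eq:ramp} satisfies $\mathrm F(\kappa,1)$ and is globally uniformly exponentially stable, while every continuous, piecewise linear solution of \eqref{eq:dlmi} on $[0,1]$ has at least $cn^2\kappa$ pieces.
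\end{theorem}

\begin{proof}
Take $A$ and $B$ from the proof of Theorem~\ref{thm:lower} with $d=1$, and put $\mathcal A=A-I$. This satisfies $\mathrm F(\kappa,1)$. It is stable because $A_0$ and $A_1$ are Hurwitz. Here $k\geq3/2$, so $\nu\geq5/12$.

Let $\ell=2100/\gamma$. We claim that whenever $0\leq s\leq1-\ell$, there is $t\in[s,s+\ell]$ for which $\Phi_B(t,s)$ has spectral radius at least $18$. By \eqref{eq:planar}, this matrix is similar to $R(\phi)\Sigma Y\Sigma^{-1}$, where $\phi=\theta(t)-\theta(s)$ and $Y=Y(t,s)$.

If $\nu\leq100$, choose $t$ with $\phi=6\pi$. Then $17\leq\omega(t-s)\leq21$, so $t-s\leq\ell$. The spectral radius is at least $e^{17\nu/2}>18$.

If $\nu>100$, choose $t=s+100/\gamma$. Then $0<\phi<\pi/2$ and $\sin\phi\geq50/\nu$, so $k\sin\phi\geq100$. Factor $Y=Y_3Y_2Y_1$, where the outer factors each cover a time $1/\gamma$. Their entries lie between $\sinh\frac12$ and $\cosh\frac32$, and $Y_2$ is nonnegative. So any two entries of $Y$ have ratio at most $(\cosh\frac32/\sinh\frac12)^2<21$. Also $Y_{21}\geq1$. Hence the trace
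\[
(Y_{11}+Y_{22})\cos\phi+(Y_{12}/k-kY_{21})\sin\phi
\]
has modulus at least $(100-63)Y_{21}\geq37$, which proves the claim.

The spectral radius is uniformly continuous on bounded sets of matrices. By \eqref{eq:approx} with small $\eta$, the matrix $\Phi_{\mathcal A}(t,s)$ has spectral radius at least $17/e>\sqrt2$ at all these pairs $(t,s)$.

Suppose that $\mathcal P$ is linear on an interval $[s,s+2\ell]\subset[0,1]$. Positivity at its right end gives $\mathcal P(t)\succeq\frac12\mathcal P(s)$ for $t\in[s,s+\ell]$. With $\Phi=\Phi_{\mathcal A}(t,s)$, \eqref{eq:dlmi} implies
\[
\Phi^\top\mathcal P(s)\Phi\preceq2\Phi^\top\mathcal P(t)\Phi\preceq2\mathcal P(s).
\]
So $\Phi$ has spectral radius at most $\sqrt2$ for all such $t$, a contradiction. There are therefore at least $1/(2\ell)=\gamma/4200$ pieces, and \eqref{eq:gamma} completes the proof.
\end{proof}

\begin{remark}
Other parametrizations of $\mathcal P$ meet a different obstacle on the same ramp. Every continuous, piecewise $C^1$ solution of \eqref{eq:dlmi} satisfies
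\[
\|\mathcal P(0)\|\,\|\mathcal P(1)^{-1}\|\geq\|\Phi_{\mathcal A}(1,0)\|^2=\exp\big(\Omega(n^2\kappa)\big),
\]
although each frozen system has a Lyapunov matrix between $I$ and $\kappa^2I$.
\end{remark}

\section{Conclusion}
Frozen-time analysis of interpolated LTV systems has been studied under a bound $\kappa^2$ on the condition number of the frozen Lyapunov matrices. For $n\geq100$ and $\kappa\geq2$, the worst amplification over one interval of degree $d\geq1$ is $\exp(\Theta(n^2d\kappa))$, and the critical grid spacing is $\Theta(n^2d\kappa/\lambda)$. In the same range, a stable linear ramp can force piecewise linear Lyapunov certificates to use $\Omega(n^2\kappa)$ pieces. The absolute constants are far apart and have not been optimized. The sharp order as $\kappa\to1$, and the sharp power of $n$ when only the frozen overshoot is known, are left open.

\end{document}
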